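\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{label=(\alph*),leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\Gq}{\mathrm{Gq}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\so}{\mathsf{o}}
\title{Generalized Quadratic Matrix Sets without Symmetry:\\
Existence, Transversality, and Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
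\maketitle

\begin{abstract}
The generalized quadratic matrix manifolds $\Gq(P,Q)=\{X:X^\top QX=P\}$ form two families, one symmetric and one skew-symmetric.
We ask how a member of one family meets a member of the other.
Every such intersection is a set $\Gq(P,Q)$ whose nonsingular matrices $P$ and $Q$ have no symmetry.
For arbitrary nonsingular real $P$ and $Q$, we prove that this set is nonempty exactly when the Jordan structures and sign characteristics of two associated pencils interlace.
Over the complex numbers the Jordan structures alone decide.
This settles the consistency of $X^\top QX=P$ for nonsingular coefficients over both fields.
We then show that the two manifolds are everywhere transversal exactly when the pencils have no common eigenvalue of the same type.
Finally, we characterize the pairs for which $\Gq(P,Q)$ is compact.
Definiteness is no longer necessary, and two unbounded manifolds can meet transversally in a compact set.
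The proofs rest on a local-global principle that turns solutions in power series into a constant solution.
\end{abstract}

\section{Introduction}

Fix nonsingular real matrices $P$ and $Q$ of sizes $p$ and $n$, where $1\le p\le n$, and put $k:=n-p$.
Our object is
\begin{equation*}
\Gq(P,Q):=\{X\in\R^{n\times p}:X^\top QX=P\}.
\end{equation*}
Peng and Gao~\cite{PG} give one treatment of this set for symmetric pairs, which yield the Stiefel and indefinite Stiefel manifolds, and for skew-symmetric pairs, which yield the symplectic Stiefel manifold.
Their geometry starts from three facts.
Inertia or parity decides whether the set is nonempty, the set is always a manifold, and it is compact only for definite pairs.

Once the two families are described in the same space, one can intersect them.
If $S_A$ and $K_A$ denote the symmetric and skew-symmetric parts of $A$, then
\begin{equation}\label{eq:intersection}
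\Gq(P,Q)=\Gq(S_P,S_Q)\cap\Gq(K_P,K_Q).
\end{equation}
Every intersection of a symmetric and a skew-symmetric manifold of~\cite{PG} has this form, because a common rescaling of $K_P$ and $K_Q$ makes $P$ and $Q$ nonsingular.
For instance, \eqref{eq:intersection} describes the symplectic bases that reduce a quadratic Hamiltonian $S_Q$ to a prescribed one $S_P$.
We ask what becomes of the three facts: \emph{when is the intersection nonempty, when is it transversal, and when is it compact?}

Two tools of the symmetric and skew-symmetric theory are lost.
First, congruence no longer reduces $(P,Q)$ to finitely many models, since the pencil $S_Q+zK_Q$ has eigenvalues, Jordan blocks, and signs.
Second, the left and right $Q$-orthogonal complements of $\mathrm{range}(X)$ usually differ, so that $P$ need not be a direct summand of $Q$.
We therefore solve the equation in power series near each value of $z$ and glue the local solutions.
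This gives the following results.
\begin{enumerate}
\item The set $\Gq(P,Q)$ is nonempty exactly when the interlacing inequalities of Definition~\ref{def:admissible} hold.
A simpler criterion holds over $\C$ (Theorem~\ref{thm:existence}).
No Jordan structure is excluded.
\item Two intersecting manifolds in \eqref{eq:intersection} fail to be transversal somewhere exactly when the pencils have a common eigenvalue with eigenvectors of the same type (Theorem~\ref{thm:transversal}).
Otherwise they meet in a manifold of dimension $pk$.
\item A nonempty set $\Gq(P,Q)$ is compact exactly when $P$ and $Q$ are congruent to orthogonal matrices with no antipodal pair among their eigenvalues, and an interlacing inequality is an equality on every peak of the inertia functions (Theorem~\ref{thm:compact}).
\end{enumerate}

Section~\ref{sec:prelim} sets up the invariants, and Section~\ref{sec:local} solves the local problem.
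Sections~\ref{sec:existence}--\ref{sec:compact} prove the three theorems.
Section~\ref{sec:examples} compares them with direct computations, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Existing Results}

Table~\ref{tab:existing} lists the closest earlier work.
For $p=n$, existence is the classical congruence problem~\cite{Riehm}, and the groups $\Gq(Q,Q)$ are described in~\cite{EJ}.
Borobia, Canogar, and De Ter\'an~\cite{BCD1,BCD2,BCD3} study the consistency of the rectangular equation over $\C$.
They allow singular $Q$, but take $P$ symmetric or skew-symmetric, and their conditions are sufficient only when certain canonical blocks are absent from $Q$.
Under definiteness assumptions, interlacing is known for eigenvalues~\cite{FP}, symplectic eigenvalues~\cite{BJ}, and phases~\cite{WCKQ}.
Without any symmetry between rows and columns, it is the theorem of S\'a~\cite{Sa} and Thompson~\cite{Thompson}.
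We know of no earlier existence criterion for general nonsingular pairs, and the transversality and compactness questions appear not to have been posed.

\begin{table}[htb]
\centering\small
\caption{Selected results on the equation $X^\top QX=P$.}\label{tab:existing}
\begin{tabular}{@{}lll@{}}
\toprule
Refs & Pair $(P,Q)$ & Result\\
\midrule
\cite{PG} & real, both symmetric or both skew & existence, smoothness, compactness\\
\cite{Riehm,EJ} & $p=n$ & congruence classes, isometry groups\\
\cite{BCD1,BCD2} & complex, $P$ symmetric & existence, with exceptional blocks\\
\cite{BCD3} & complex, $P$ skew-symmetric & existence, with exceptional blocks\\
this work & nonsingular, real or complex & existence\\
this work & nonsingular, real & compactness, transversality\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Notation}

The field $\F$ is $\R$ or $\C$, and $\Ch=\C\cup\{\infty\}$.
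We write $A\oplus B$ for a block-diagonal matrix, $A^*$ for the conjugate transpose, $e_l$ for the $l$-th unit vector, and $J_2=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.
A nonsingular $A\in\F^{m\times m}$ has the pencil and the cosquare
\begin{equation*}
L_A(z):=S_A+zK_A,\qquad C_A:=A^{-\top}A.
\end{equation*}
The pencil is nonsingular at $z=\pm1$ and has $m$ eigenvalues in $\Ch$, counted with multiplicity.
For $j\ge1$, let $w_j(A;a)$ be the number of its Jordan blocks of size at least $j$ at $a$.
These are the Jordan blocks of $C_A$ at $(a-1)/(a+1)$.
Their sizes are the positive exponents in the local Smith form of $L_A$ at $a$, or of $z^{-1}L_A$ when $a=\infty$.

For real $A$ we also use the Hermitian matrices
\begin{equation}\label{eq:H}
H_A(\theta):=\cos\theta\,S_A+i\sin\theta\,K_A,\qquad
H_A(-\theta)=\overline{H_A(\theta)},\qquad H_A(\theta+\pi)=-H_A(\theta).
\end{equation}
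By Rellich's theorem, the eigenvalues of an analytic Hermitian matrix function of a real variable form analytic branches.
For $j\ge0$, let $\nu_j(A;\theta)$ be the number of branches $\mu$ of $H_A$ such that
\begin{equation*}
\mu(\theta+t)=ct^r+\mathcal O(t^{r+1})\quad\text{with } c>0\text{ and } r\le j.
\end{equation*}
Thus $\nu_A(\theta):=\nu_0(A;\theta)$ counts the positive eigenvalues of $H_A(\theta)$, and the higher counts record the sign characteristic~\cite{GLR}.

\begin{definition}\label{def:admissible}
A real pair $(P,Q)$ is \emph{admissible} if
\begin{align}
|w_j(Q;a)-w_j(P;a)|&\le k\qquad(j\ge1)\label{eq:W}\\
\intertext{for every $a\in\C$ off the imaginary axis, and}
0\le\nu_j(Q;\theta)-\nu_j(P;\theta)&\le k\qquad(j\ge0)\label{eq:I}
\end{align}
for every $\theta\in\R$.
\end{definition}

This is a finite test.
It suffices to check $j\le n$, the eigenvalues $a$ of the two pencils, the angle $0$, and the angles at which $H_P$ or $H_Q$ is singular.

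\subsection{Germs and Families}

A \emph{germ} at $a\in\Ch$ is a matrix function meromorphic near $a$.
A square germ is \emph{invertible} if its determinant is not identically zero, and \emph{unimodular} if it is holomorphic and nonsingular at $a$.
A rectangular germ is \emph{primitive} if it is holomorphic and has full column rank at $a$.
Appending constant columns completes a primitive germ to a unimodular one.

Let $\cE\subseteq\Ch$ be invariant under negation and conjugation.
A \emph{family} $G$ on $\cE$ consists of one germ $G_a$ at each $a\in\cE$.
When $\F=\R$, we always require $G_{\bar a}(z)=\overline{G_a(\bar z)}$.
A rational matrix over $\F$ is a family.
Families are multiplied pointwise, and we set
\begin{equation*}
(G^\star)_a(z):=G_{-a}(-z)^\top,\qquad\text{so that}\quad L_A^\star=L_A.
\end{equation*}

We quote two results.
The first is the interlacing theorem for invariant factors~\cite{Sa,Thompson} over the ring of convergent power series.
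The second is the splitting theorem for vector bundles on the projective line over $\F$, due to Dedekind--Weber and Grothendieck; see~\cite{HM}.

\begin{lemma}\label{lem:ST}
Let $A$ and $B$ be invertible holomorphic germs of sizes $p+k$ and $p$, and let $w_j(\cdot)$ count the Smith exponents that are at least $j$.
There are primitive germs $X,Y$ with $Y^\top AX=B$ if and only if $|w_j(A)-w_j(B)|\le k$ for all $j\ge1$.
If $A$ and $B$ have real coefficients, then $X$ and $Y$ can be chosen with real coefficients.
\end{lemma}

\begin{lemma}\label{lem:split}
Let $N$ be a family on $\Ch$ of invertible $k\times k$ germs, all but finitely many of them unimodular.
Then $N=R\Delta U$, where $R\in\mathrm{GL}_k(\F(z))$, the family $U$ is unimodular, $\Delta_a=I_k$ for $a\in\C$, and $\Delta_\infty=\mathrm{diag}(z^{\kappa_1},\dots,z^{\kappa_k})$ with integers $\kappa_1\le\dots\le\kappa_k$.
\end{lemma}

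\section{Interlacing of Hermitian Germs}\label{sec:local}

All germs in this section are germs at $t=0$, and $T^*(t):=T(\bar t)^*$.
A \emph{Hermitian germ} is an invertible germ with $A^*=A$.
A germ is \emph{balanced} if it is a Laurent series in $it$ with real coefficients, that is, if $T(-t)=\overline{T(t)}$ for real $t$.
We treat two settings together.
In the \emph{plain} setting germs are unrestricted, and in the \emph{balanced} setting all germs, given or constructed, are balanced.

For a Hermitian germ $A$ and $j\in\mathbb Z$, consider the eigenvalues of $A(t)$ of modulus greater than $|t|^{j+1/2}$, where $t\neq0$ is small and real.
They belong to the branches of order at most $j$.
Let $\sn_j(A)\in\mathbb Z^4$ list the numbers of positive and of negative ones for $t>0$, followed by the same two numbers for $t<0$.
We write $\sn_\infty(A)$ for the value at large $j$.
A unimodular congruence multiplies the ordered eigenvalues by positive factors bounded away from $0$ and $\infty$, by Ostrowski's theorem~\cite{HJ}, and hence preserves $\sn_j$.
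A branch $\pm t^r$ with $r\le j$ contributes $\se_\pm$ if $r$ is even and $\so_\pm$ if $r$ is odd, where
\begin{equation*}
\se_+=(1,0,1,0),\quad \se_-=(0,1,0,1),\quad \so_+=(1,0,0,1),\quad \so_-=(0,1,1,0).
\end{equation*}
Put $\mathbf 1:=\se_++\se_-=\so_++\so_-$.
The \emph{atoms} of the plain setting are the scalars $\pm t^j$.
The atoms of the balanced setting are $\pm t^j$ for even $j$ and $it^jJ_2$ for odd $j$.
The last atom has the two branches $\pm t^j$.
The following normal forms are standard.

\begin{lemma}\label{lem:atoms}
The following statements hold in both settings.
\begin{enumerate}
\item A Hermitian germ is unimodularly congruent to a direct sum of atoms, and the vectors $\sn_j$ determine these atoms.
\item If $\sn_\infty(A)=\sn_\infty(B)$, then $B=N^*AN$ for an invertible germ $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(\textit a) Let $t^jA_0$ be the leading term.
In the balanced setting, $A_0$ is real symmetric for even $j$ and is $i$ times a real skew-symmetric matrix for odd $j$.
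A constant congruence gives $A_0=\Sigma\oplus0$, where $t^j\Sigma$ is a sum of atoms.
Block elimination splits off a summand $t^j\Sigma E$ with $E=I+\mathcal O(t)$ and $E^*\Sigma=\Sigma E$.
Congruence by the binomial series $E^{-1/2}$ turns it into $t^j\Sigma$, and induction on the size applies.
The first two entries of $\sn_j-\sn_{j-1}$ are the multiplicities of the branches $\pm t^j$.

(\textit b) Scaling by powers of $it$ reduces the exponents of the atoms to $0$ and $1$.
The germ $\mathrm{diag}(t,-t)$ is unitarily congruent to $itJ_2$, and congruence by $\mathrm{diag}(1,(it)^{-1})$ turns the latter into $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$.
We thus reach $I_x\oplus(-I_y)\oplus(\pm tI_r)$, with $r=0$ in the balanced setting.
This form is determined by $\sn_\infty=x\se_++y\se_-+r\so_\pm$.
\end{proof}

Write $B\prec A$ if $B=X^*AX$ for a primitive germ $X$.
This relation is transitive, compatible with direct sums, and invariant under unimodular congruence.
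The lower inequalities in the next result are analogous to O'Meara's criterion for representations of local lattices~\cite{OMeara}.
The upper ones account for primitivity.

\begin{proposition}\label{prop:germs}
Let $A$ and $B$ be Hermitian germs of sizes $p+k$ and $p\ge0$.
In both settings, $B\prec A$ if and only if
\begin{equation}\label{eq:local}
0\le\sd_j:=\sn_j(A)-\sn_j(B)\le k\mathbf 1\quad\text{entrywise, for all } j\in\mathbb Z.
\end{equation}
\end{proposition}

\begin{proof}
If $B\prec A$, then $B$ is a principal block of a germ unimodularly congruent to $A$, and Cauchy's interlacing theorem gives \eqref{eq:local}.
For the converse, multiply both germs by an even power of $t$ and apply Lemma~\ref{lem:atoms}(a), so that they are sums of atoms with nonnegative exponents.
Removing a common atom does not change $\sd_j$, so we assume that there is none.
For $k=0$ nothing remains.

\textit{Step 1: The case $k=1$.}
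We use the bordering construction of Fan and Pall~\cite{FP}.
By \eqref{eq:local}, the branches $\alpha_0,\dots,\alpha_p$ of $A$ and $\beta_1,\dots,\beta_p$ of $B$ are distinct and interlace strictly for all small real $t\ne0$.
Hence
\begin{equation*}
\frac{\prod_r(x-\alpha_r)}{\prod_l(x-\beta_l)}=x-\gamma-\sum_l\frac{c_l}{x-\beta_l},\qquad \gamma=\mathrm{tr}\,A-\mathrm{tr}\,B,
\end{equation*}
where each $c_l$ is a rational function of $t$ that is positive on both sides of $0$.
Write $c_l=t^{2r_l}\tilde c_l$ with $\tilde c_l(0)>0$.
Let $u_l$ be constant orthonormal eigenvectors of $B$, and put
\begin{equation*}
\tilde A=\begin{bmatrix}B&b\\ b^*&\gamma\end{bmatrix},\qquad b=\sum_l(it)^{r_l}\tilde c_l^{\,1/2}u_l .
\end{equation*}
The partial fraction expansion shows that $\tilde A$ has the eigenvalues $\alpha_r$.
It is therefore bounded for small real $t$, hence holomorphic, and $\sn_j(\tilde A)=\sn_j(A)$ for all $j$.

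In the balanced setting, $t\mapsto-t$ permutes the $\alpha_r$, and $\beta_l(-t)=\beta_{l'}(t)$ for an involution $l\mapsto l'$.
Then $c_{l'}(t)=c_l(-t)$, and we can choose $u_{l'}=\bar u_l$.
This makes $b$ and $\tilde A$ balanced.
In either setting $B\prec\tilde A$, and $\tilde A$ is unimodularly congruent to $A$ by Lemma~\ref{lem:atoms}(a).

\textit{Step 2: Distribute the atoms.}
We distribute the atoms of $B$ and $A$, in order of increasing exponent $j$, among $k$ pairs $(B_s,A_s)$.
Call $\sn_j(A_s)-\sn_j(B_s)$ the state of the pair $s$ at level $j$.
We maintain two properties: every state lies in $\{0,\se_\pm,\so_\pm,\mathbf 1\}$, and no level contains both $\se_+$ and $\se_-$, or both $\so_+$ and $\so_-$.
At level $-1$ all states are $0$.

Let $j$ be even.
At level $j-1$, some number $r$ of pairs have a common state $\so_\eta$, and these receive no atom.
The other $k-r$ pairs have states $x_s\se_++y_s\se_-$ with $x_s,y_s\in\{0,1\}$.
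By the second property, they can be numbered $s=1,\dots,k-r$ so that both $x_s$ and $y_s$ are nonincreasing.
We have $\sd_j=r\so_\eta+x\se_++y\se_-$, where $x-\sum_sx_s$ is the multiplicity of $t^j$ in $A$ minus that in $B$, and likewise for $y$ and $-t^j$.
The entries of $\sd_j$ are $x$, $x+r$, $y$, $y+r$ in some order, so \eqref{eq:local} gives $0\le x,y\le k-r$.
Reset $x_s$ to $1$ for $s\le x$ and to $0$ otherwise.
Give an atom $t^j$ to $A_s$ when $x_s$ rises, and to $B_s$ when $x_s$ falls.
All changes have the same direction, so exactly the available atoms are used.
Treat $y_s$ and $-t^j$ in the same way.
Both properties persist.

For odd $j$, exchange the roles of $\se_\pm$ and $\so_\pm$.
In the balanced setting, induction shows that at odd levels $x_s=y_s$ and $x=y$, and that the states $\so_\pm$ never occur.
The branches $\pm t^j$ therefore go to the same pair, as one atom $it^jJ_2$.

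\textit{Step 3: Assemble the pairs.}
The size of $A_s$ exceeds that of $B_s$ by $0$ if the final state is $0$, by $2$ if it is $\mathbf 1$, and by $1$ otherwise.
In the last case Step~1 gives $B_s\prec A_s$.
The $k$ excesses sum to $k$, so the pairs $s$ ending in $0$ can be matched with the pairs $s'$ ending in $\mathbf 1$.
For a large even $\ell$, Step~1 applies to $(B_s,A_s\oplus t^\ell)$ and to $(t^\ell\oplus B_{s'},A_{s'})$.
Hence
\begin{equation*}
B_s\oplus B_{s'}\prec A_s\oplus t^\ell\oplus B_{s'}\prec A_s\oplus A_{s'} .
\end{equation*}
Taking the direct sum gives $B\prec A$.
\end{proof}

\section{Existence}\label{sec:existence}

In this section $P$ and $Q$ are nonsingular matrices over $\F$.
A \emph{local solution} is a family $(X_a)$ on $\Ch$ of primitive $n\times p$ germs with $X^\star L_QX=L_P$.
Every constant solution of $X^\top QX=P$ is a local solution.
We first decide when local solutions exist and then glue them.

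\subsection{Local Solutions}

Call $a\in\C$ \emph{free} if $a\ne0$ when $\F=\C$, and if $\mathrm{Re}\,a\neq0$ when $\F=\R$.
At a free point, the germs $X_a$ and $X_{-a}$ can be chosen independently.
Every other point of $\Ch$ is $a=i\tan\theta$ with $\theta\in(-\pi/2,\pi/2]$, and there we use the parameter $t$ given by $z=i\tan(\theta+t)$.
For $\F=\R$, the operation $\star$ then becomes the operation $*$ of Section~\ref{sec:local}.
The setting is balanced at $a=0,\infty$ and plain at the other imaginary points.

\begin{proposition}\label{prop:local}
For $\F=\R$, a local solution exists if and only if $(P,Q)$ is admissible.
For $\F=\C$, one exists if and only if \eqref{eq:W} holds at every $a\in\Ch$.
\end{proposition}

\begin{proof}
The equation at $-a$ is the $\star$-image of the equation at $a$.
At a free point it reads $Y^\top L_QX_a=L_P$ with $Y(z)=X_{-a}(-z)$, and Lemma~\ref{lem:ST} gives the condition \eqref{eq:W}.

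Let $\F=\R$ and $a=i\tan\theta$.
By \eqref{eq:H}, the germ $H_A(\theta+t)$ has
\begin{equation*}
\sn_j=\bigl(\nu_j(A;\theta),\ \nu_j(A;\theta+\pi),\ \nu_j(A;-\theta),\ \nu_j(A;\pi-\theta)\bigr).
\end{equation*}
Moreover $L_A=H_A(\theta+t)/\cos(\theta+t)$, and the scalar factor at most permutes the four entries and shifts $j$.
The conditions \eqref{eq:local} at all these points are therefore equivalent to \eqref{eq:I}.

Let $\F=\C$ and $a\in\{0,\infty\}$.
Lemma~\ref{lem:ST} shows that \eqref{eq:W} is necessary.
Conversely, the proof of Lemma~\ref{lem:atoms}(a), with $\star$ in place of $*$, reduces $L_P$ and $L_Q$ to sums of balanced atoms.
The signs of the even atoms are now arbitrary, since $\star$-congruence by the scalar $i$ reverses them.
Remove common atoms, ignoring signs.
Let $D_j$ be the number of branches of order at most $j$ in $L_Q$ minus that in $L_P$.
Condition \eqref{eq:W} says $0\le D_j\le2k$, and $D_j-D_{j-1}$ is even for odd $j$.
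The signs can thus be chosen level by level so that $\sd_j=\lceil D_j/2\rceil\se_++\lfloor D_j/2\rfloor\se_-$.
Proposition~\ref{prop:germs} applies, because $\star$ and $*$ agree on balanced germs.
\end{proof}

\subsection{The Local-Global Principle}

The square case is classical.
We give a short proof based on Trotter's scalar form~\cite{Trotter}.

\begin{lemma}\label{lem:square}
Let $A,A'\in\F^{n\times n}$ be nonsingular, and let the finite set $\cE$ contain $\infty$ and the eigenvalues of both pencils.
If $L_{A'}=G^\star L_AG$ for a unimodular family $G$ on $\cE$, then $A$ and $A'$ are congruent over $\F$.
\end{lemma}

\begin{proof}
We may delete $\pm1$ from $\cE$.
On the $\F$-space $\mathcal V$ of families of holomorphic vector germs on $\cE$, define the $\F$-bilinear form
\begin{equation*}
b_A(x,y)=-\sum_{a\in\cE}\operatorname{Res}_a\frac{x^\star L_A^{-1}y}{z-1}\,\mathrm dz .
\end{equation*}
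Let $\mathcal V_A$ consist of the families $y$ such that $L_A^{-1}y$ is holomorphic on $\cE$ and vanishes at $\infty$.
The form vanishes if either argument lies in $\mathcal V_A$.
The codimension of $\mathcal V_A$ is the total multiplicity $n$ of the eigenvalues.
For constant $x$ and $y$, the residue theorem gives $b_A(x,y)=x^\top A^{-1}y$.
The constants therefore inject into $\mathcal V/\mathcal V_A$ and fill it, and the induced form has the Gram matrix $A^{-1}$.
The map $y\mapsto G^\star y$ carries $\mathcal V_A$ onto $\mathcal V_{A'}$ and $b_A$ to $b_{A'}$.
Hence the inverses of $A$ and $A'$ are congruent, and so are $A$ and $A'$.
\end{proof}

\begin{proposition}\label{prop:glue}
For every local solution $(X_a)$ there is $X\in\F^{n\times p}$ with $X^\top QX=P$ and
\begin{equation}\label{eq:kernels}
\ker\bigl(L_Q(a)X\bigr)=\ker\bigl(L_Q(a)X_a(a)\bigr)\quad\text{for all } a\in\C .
\end{equation}
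\end{proposition}

\begin{proof}
We construct a matrix $Q'$ that has the leading block $P$ and is congruent to $Q$.
For $k=0$ the blocks of size $k$ below are void.

\textit{Step 1: Choose a rational Schur complement.}
For $\F=\C$, put $F=I_k$.
For $\F=\R$ and real $y$, let $d(y)$ be the number of positive eigenvalues of $L_Q(iy)$ minus that of $L_P(iy)$.
This is an even step function, and the local solution shows that $0\le d\le k$.
Choose real polynomials $f_1,\dots,f_k$ such that, for all but finitely many $y$, the value $f_l(y^2)$ is positive if $d(y)\ge l$ and negative otherwise.
Put $F=\mathrm{diag}(f_l(-z^2))$.

Let $\cE$ be a finite invariant set containing $0$, $\infty$, the zeros of $\det F$, and the eigenvalues of $L_P$ and $L_Q$.
On $\cE$, complete the local solution to a unimodular family $T$.
Block elimination gives families $Y$ and $\Phi=\Phi^\star$ with
\begin{equation}\label{eq:schur}
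T^\star L_QT=\begin{bmatrix}I&Y\\0&I\end{bmatrix}^\star(L_P\oplus\Phi)\begin{bmatrix}I&Y\\0&I\end{bmatrix}.
\end{equation}
We claim that $\Phi=N^\star FN$ for an invertible family $N$ on $\cE$.
At a pair $\pm a$ of free points, take $N_{-a}=I$ and $N_a=F^{-1}\Phi_a$.
At the other points, for $\F=\R$, both $\Phi$ and $F$ have $d(y)$ positive eigenvalues at nearby points $iy$, and Lemma~\ref{lem:atoms}(b) applies.
For $\F=\C$, the reduction in that lemma takes $\Phi$ to $I_k$, since signs can be reversed.
Extend $N$ by $I_k$ off $\cE$.

\textit{Step 2: Make $N$ unimodular.}
Call $(F,N)$ \emph{compatible} if $F=F^\star\in\mathrm{GL}_k(\F(z))$, the family $N$ is as in Lemma~\ref{lem:split}, and $N^\star FN$ equals $\Phi$ on $\cE$ and is unimodular off $\cE$.
Step~1 provides such a pair.
Let $\mathcal H(N)$ be the space of $y\in\F(z)^k$ for which $N^{-1}y$ is holomorphic on $\Ch$ and vanishes at $\infty$.
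With $N=R\Delta U$, the pair $(R^\star FR,\Delta U)$ is compatible, and its space $R^{-1}\mathcal H(N)$ consists of the polynomial vectors with $\deg y_l<\kappa_l$.
Choose a compatible pair with $N=\Delta U$ for which $\dim\mathcal H(N)$ is minimal.

At every point, $\det(N^\star FN)$ has the same order as $\det L_Q/\det L_P$.
The orders of a rational function sum to zero, so $2\sum_a\mathrm{ord}_a\det N_a=0$, that is, $\sum_l\kappa_l=0$.
Suppose that the $\kappa_l$ are not all zero.
Then $\kappa_1<0<\kappa_k$, and we apply a pair of elementary (Hecke) modifications.
Take $b>0$ such that $F$ is unimodular at $\pm b$, and a real unit vector $u$ with $u_1\ne0$ and $u^\top F(-b)e_k\neq0$.
Define $W$ to be $I_k$ away from $\pm b$, and
\begin{equation*}
W_b(z)=I-uu^\top+\frac{uu^\top}{z-b},\qquad W_{-b}(z)=F(z)^{-1}W_b(-z)^{-\top}F(z).
\end{equation*}
Then $W^\star FW=F$, so $(F,WN)$ is compatible.

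Let $y\in\mathcal H(WN)$.
Its only possible finite pole is a simple one at $b$, with residue a multiple of $u$, and $u^\top F(-b)y(-b)=0$.
The polynomial $(z-b)y_1$ has degree at most $\kappa_1<0$ and hence vanishes.
Since $u_1\neq0$, the residue is zero, and $y\in\mathcal H(N)$.
On the other hand, $e_k$ lies in $\mathcal H(N)$ but not in $\mathcal H(WN)$.
This contradicts minimality.
Therefore $N$ is unimodular everywhere, and $F$ is unimodular off $\cE$.

\textit{Step 3: Assemble a pencil.}
Let $\tilde Y\in\F(z)^{p\times k}$ be the sum of the principal parts of $YN^{-1}$ at the points of $\cE$, and put
\begin{equation*}
L'=\begin{bmatrix}I&\tilde Y\\0&I\end{bmatrix}^\star(L_P\oplus F)\begin{bmatrix}I&\tilde Y\\0&I\end{bmatrix},\qquad
V=\begin{bmatrix}I&Y-\tilde YN\\0&N\end{bmatrix}.
\end{equation*}
The rational matrix $L'=(L')^\star$ is unimodular off $\cE$.
On $\cE$ the family $V$ is unimodular, and \eqref{eq:schur} gives $L'=G^\star L_QG$ with $G=TV^{-1}$.
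Thus $L'$ has no finite pole and at most a simple pole at $\infty$.
It follows that $L'=L_{Q'}$, where $Q'=L'(1)$ is nonsingular and has the leading block $P$.
By Lemma~\ref{lem:square}, $Q'=Z^\top QZ$ with $Z$ nonsingular, and the first $p$ columns of $Z$ form a solution $X$.
The first $p$ columns of $L'$ equal $Z^\top L_QX$, and at $a\in\cE$ they also equal $G^\star L_QX_a$.
This proves \eqref{eq:kernels} on $\cE$, and elsewhere both kernels are trivial.
\end{proof}

Propositions~\ref{prop:local} and~\ref{prop:glue} together prove our first theorem.

\begin{theorem}\label{thm:existence}
Let $P$ and $Q$ be nonsingular of sizes $p\le n$.
\begin{enumerate}
\item For real $P$ and $Q$, the set $\Gq(P,Q)$ is nonempty if and only if $(P,Q)$ is admissible.
\item For complex $P$ and $Q$, the equation $X^\top QX=P$ has a complex solution if and only if \eqref{eq:W} holds at every $a\in\Ch$.
\end{enumerate}
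\end{theorem}

\begin{remark}
The counts are additive under direct sums.
Hence $\Gq(P\oplus R,Q\oplus R)\ne\emptyset$ implies $\Gq(P,Q)\neq\emptyset$ for every nonsingular $R$, although a solution need not respect the direct sums.
\end{remark}

\section{Transversality}\label{sec:transversal}

From now on $P$ and $Q$ are real.
A point $X\in\Gq(P,Q)$ is \emph{critical} if the differential $Z\mapsto X^\top QZ+Z^\top QX$ does not map onto $\R^{p\times p}$.
When $S_P,S_Q,K_P,K_Q$ are nonsingular, the critical points are the points where the two manifolds in \eqref{eq:intersection} are not transversal.
Throughout this section we assume that
\begin{equation}\label{eq:assume}
\infty\text{ has algebraic multiplicity at most one for } L_P\text{ or for } L_Q.
\end{equation}
This holds whenever $K_P$ or $K_Q$ is nonsingular, and hence for all such intersections.

\begin{lemma}\label{lem:critical}
A point $X\in\Gq(P,Q)$ is critical if and only if, for some $a\in\C$, both $L_Q(a)X$ and $L_Q(-a)X$ have nontrivial kernels.
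\end{lemma}

\begin{proof}
Taking the adjoint of the differential shows that $X$ is critical exactly when
\begin{equation}\label{eq:Lambda}
QX\Lambda^\top+Q^\top X\Lambda=0
\end{equation}
has a solution $\Lambda\ne0$, which may be taken complex.
If $L_Q(a)Xu=L_Q(-a)Xv=0$ with $u,v\ne0$, then $\Lambda=(1-a)uv^\top+(1+a)vu^\top$ is a solution with nonzero symmetric part.

Conversely, \eqref{eq:Lambda} gives $X\Lambda=-C_QX\Lambda^\top$ and, after multiplication by $X^\top$, also $\Lambda=-C_P\Lambda^\top$.
Transposing the latter shows that $\Lambda$ and $\Lambda^\top$ have the same range.
Write $\Lambda=B\Lambda_0B^\top$, where $B$ is a basis of this range and $\Lambda_0$ is nonsingular.
With $C_0=-\Lambda_0\Lambda_0^{-\top}$, we obtain $C_PB=BC_0$ and $C_QXB=XBC_0$.
Since $C_0\Lambda_0C_0^\top=\Lambda_0$, the spectrum of $C_0$ is closed under inversion.
It contains some $\lambda\ne1$: if $C_0$ has size one then $C_0=-1$, and otherwise this follows from \eqref{eq:assume}.
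The eigenvectors of $C_0$ for $\lambda$ and $1/\lambda$ give the two kernel vectors for $a=(1+\lambda)/(1-\lambda)$.
\end{proof}

\begin{definition}\label{def:resonant}
A common eigenvalue $a\in\C$ of $L_P$ and $L_Q$ is \emph{resonant} in the following cases.
All vectors are nonzero, and they are real when $a$ is real.
\begin{enumerate}
\item $\mathrm{Re}\,a=0$, and $u^*K_Pu=x^*K_Qx$ for some $u\in\ker L_P(a)$ and $x\in\ker L_Q(a)$.
\item $\mathrm{Re}\,a\neq0$, and $v^\top K_Pu=y^\top K_Qx$ for some $u\in\ker L_P(a)$, $v\in\ker L_P(-a)$, $x\in\ker L_Q(a)$, and $y\in\ker L_Q(-a)$.
\end{enumerate}
\end{definition}

Case (a) asks for eigenvectors of the same Krein type, namely positive, negative, or neutral.
By the local Smith form, case (b) holds exactly when both pencils have a Jordan block of size one at $a$, or when $a$ is a multiple eigenvalue of both.

\begin{theorem}\label{thm:transversal}
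Let $(P,Q)$ be admissible and satisfy \eqref{eq:assume}.
Then $\Gq(P,Q)$ contains a critical point if and only if there is a resonant eigenvalue.
If there is none, $\Gq(P,Q)$ is a closed embedded submanifold of dimension $pk$.
\end{theorem}

\begin{proof}
At a critical point, take the kernel vectors $u,v$ of Lemma~\ref{lem:critical} and put $x=Xu$ and $y=Xv$.
This shows that $a$ is resonant, and the last assertion follows from the submersion theorem.

Conversely, let $a$ be resonant.
By Theorem~\ref{thm:existence} there is $X\in\Gq(P,Q)$, and we may assume that it is not critical.
We change this constant local solution at $\pm a$ and $\pm\bar a$ so that the right-hand side of \eqref{eq:kernels} is nontrivial at $\pm a$.
Proposition~\ref{prop:glue} and Lemma~\ref{lem:critical} then produce a critical point.
Put $m=\dim\ker L_P(a)$.
The quantities in Definition~\ref{def:resonant} evaluate the derivative of a pencil on null vectors, so unimodular transformations preserve them.

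\textit{Case 1: $\mathrm{Re}\,a=0$.}
Lemma~\ref{lem:atoms}(a) reduces $L_P$ and $L_Q$ to $B_0\oplus B_1$ and $A_0\oplus A_1$.
Here $B_0$ and $A_0$ are constant and nonsingular, $B_1(0)=0_m$, and $A_1(0)=0$.
The vectors $u$ and $x$ belong to the second summands, and we may assume $u=e_1$.
By Lemma~\ref{lem:critical} and conjugation, $L_Q(a)X$ is injective.
Hence $Z^*A_0Z=B_0\oplus0_m$ for a constant matrix $Z$ of full column rank.
Up to a constant congruence, $A_0$ therefore has the direct summand $B_0\oplus\Omega$, where $\Omega=\left[\begin{smallmatrix}0&I_m\\I_m&0\end{smallmatrix}\right]$.
Put
\begin{equation*}
D=\mathrm{diag}(it,1,\dots,1),\qquad E=B_1-(x^*A_1x)e_1e_1^\top,\qquad
X_1=\begin{bmatrix}D\\ \frac12(D^*)^{-1}E\\ xe_1^\top\end{bmatrix}.
\end{equation*}
Then $X_1^*(\Omega\oplus A_1)X_1=B_1$.
We have $E(0)=0$, and resonance gives $E_{11}=\mathcal O(t^2)$.
Thus $X_1$ is primitive, and its first column at $t=0$ is the null vector $(0,0,x)$.
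Together with the identity on $B_0$, it gives the required germ, which is balanced if $a=0$.

\textit{Case 2: $\mathrm{Re}\,a\ne0$.}
After replacing $a$ by $-a$ if necessary, $L_Q(a)X$ is injective.
Hence $\mathrm{rank}\,L_Q(a)\ge p$, and Sylvester's rank inequality for $L_P(a)=X^\top(L_Q(a)X)$ gives $m\le k$.
Near $a$, unimodular equivalence reduces $L_P$ to $I_{p-m}\oplus B_1$ with $B_1(a)=0$, and $L_Q$ to $I_{p-m}\oplus I_m\oplus A_2$ with $A_2$ of size $k$.
Now $x$ and $y$ are right and left null vectors of $A_2(a)$, and we may assume $u=v=e_1$.
Choose a constant $k\times m$ matrix $Y_2$ of rank $m$ with first column $y$, and put
\begin{equation*}
D=\mathrm{diag}(z-a,1,\dots,1),\quad E=B_1-Y_2^\top A_2xe_1^\top,\quad
X_1=\begin{bmatrix}D\\xe_1^\top\end{bmatrix},\quad
Y_1=\begin{bmatrix}D^{-1}E^\top\\Y_2\end{bmatrix}.
\end{equation*}
Then $Y_1^\top(I_m\oplus A_2)X_1=B_1$.
Again $E(a)=0$ and $E_{11}=\mathcal O((z-a)^2)$.
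The germs $X_1$ and $Y_1$ are primitive, and their first columns at $a$ are the null vectors $(0,x)$ and $(0,y)$.
Together with $I_{p-m}$, they give the required germs at $a$ and $-a$.
All choices can be made real if $a$ is real.
\end{proof}

\section{Compactness}\label{sec:compact}

We regard $\nu_P$, $\nu_Q$, and $\delta:=\nu_Q-\nu_P$ as step functions on the circle $\R/2\pi\mathbb Z$ and ignore their values at finitely many points.
The variation $V(\cdot)$ is the sum of the absolute values of the jumps.

If $O$ is orthogonal with eigenvalues $e^{i\alpha_l}$, then $H_O(\theta)$ has the eigenvalues $\cos(\theta+\alpha_l)$.
Each of them contributes to $\nu_O$ an upward jump at $-\alpha_l-\pi/2$ and a downward jump at the opposite point.
An upward and a downward contribution coincide exactly when two eigenvalues are \emph{antipodal}, that is, sum to zero.

\begin{definition}
The pair $(P,Q)$ is \emph{elliptic} if $P$ and $Q$ are congruent to orthogonal matrices and no two of the $p+n$ eigenvalues of these matrices are antipodal.
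The jumps of $\nu_P$ and $\nu_Q$ then cut the circle into open arcs, and each cut point is either upward or downward.
A \emph{peak} is an arc that begins at an upward point and ends at a downward point.
A \emph{valley} is an arc that does the reverse.
\end{definition}

The map $\theta\mapsto-\theta$ preserves peaks, and $\theta\mapsto\theta+\pi$ exchanges peaks and valleys.
Ellipticity is the analogue of Krein's condition for strong stability~\cite{GLR}.

\begin{lemma}\label{lem:groups}
If $\Gq(P,Q)$ is nonempty and bounded, then the groups $\Gq(P,P)$ and $\Gq(Q,Q)$ are compact.
Moreover, each of $P$ and $Q$ is congruent to an orthogonal matrix without antipodal eigenvalues.
\end{lemma}

\begin{proof}
Fix $X\in\Gq(P,Q)$.
The first group is bounded because $X\,\Gq(P,P)\subseteq\Gq(P,Q)$ and $X$ has full column rank.
Suppose that $U_r\in\Gq(Q,Q)$ and $\|U_r\|\to\infty$.
Along a subsequence, $U_r/\|U_r\|\to U\ne0$ and $U_rX\to X'\in\Gq(P,Q)$.
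The identities $U_r^\top QU_r=Q$, $(U_rX)^\top QU_r=X^\top Q$, and $U_r^\top Q(U_rX)=QX$ give $U^\top QU=0$, $(X')^\top QU=0$, and $U^\top QX'=0$.
Hence $X'+UZ\in\Gq(P,Q)$ for every $Z\in\R^{n\times p}$, a contradiction.

Let $A\in\{P,Q\}$.
A compact group preserves an inner product, so after a congruence $\Gq(A,A)$ consists of orthogonal matrices.
It contains $C_A$, which therefore commutes with $A$.
As $A^\top=AC_A^{-1}$, the matrix $A$ is normal, and congruence by $(A^\top A)^{-1/4}$ makes it orthogonal.
Antipodal eigenvalues would give a direct summand $J_2$, or $R\oplus(-R)$ with $R$ of size one or two.
Both have unbounded isometry groups.
\end{proof}

Call a step function $\psi$ \emph{$m$-symmetric} if $\psi(-\theta)=\psi(\theta)$ and $\psi(\theta+\pi)=m-\psi(\theta)$.
By \eqref{eq:H}, $\nu_A$ is $m$-symmetric for a nonsingular $A$ of size $m$.

\begin{lemma}\label{lem:round}
Let $m\in\mathbb Z$, and let $\psi$ be real-valued and $m$-symmetric.
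There is an integer-valued $m$-symmetric $\phi$ with $\lfloor\psi\rfloor\le\phi\le\lceil\psi\rceil$ and $V(\phi)\le\max\{V(\psi),2\}$.
\end{lemma}

\begin{proof}
An $m$-symmetric function is determined by its restriction to $(0,\pi/2)$.
List the values of $\psi$ there from right to left as $\psi_1,\dots,\psi_N$, and put $\psi_0=\phi_0=m/2$.
Then $V(\psi)=4\sum_r|\psi_r-\psi_{r-1}|$.
Let $\phi_r$ be the point of $[\lfloor\psi_r\rfloor,\lceil\psi_r\rceil]$ nearest to $\phi_{r-1}$.
Then
\begin{equation*}
|\phi_r-\phi_{r-1}|+|\psi_r-\phi_r|=|\psi_r-\phi_{r-1}|\le|\psi_r-\psi_{r-1}|+|\psi_{r-1}-\phi_{r-1}|,
\end{equation*}
and summation gives $V(\phi)\le V(\psi)$.
The values $\phi_1,\dots,\phi_N$ are integers, except possibly for an initial run equal to $m/2$ when $m$ is odd.
Replace this run by whichever of $(m\pm1)/2$ lies on the side of the next value, which does not change $V(\phi)$.
If there is no next value, take $(m+1)/2$, which gives $V(\phi)=2$.
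\end{proof}

\begin{theorem}\label{thm:compact}
Let $(P,Q)$ be admissible.
Then $\Gq(P,Q)$ is compact if and only if $(P,Q)$ is elliptic and $\delta\in\{0,k\}$ on every peak.
\end{theorem}

\begin{proof}
The set is closed, and congruences of $P$ and $Q$ change it by a linear isomorphism.

\textit{Step 1: Sufficiency.}
Assume that $P$ and $Q$ are orthogonal.
Choose one point $\theta_l$ in each peak, $l=1,\dots,s$.
Each valley then contains one point $\theta_l+\pi$.
The two kinds of points alternate around the circle, so $s$ is odd.
The functions $\nu_P$ and $\nu_Q$ are monotone between consecutive points, and their upward jumps total $p$ and $n$.
Hence
\begin{equation}\label{eq:count}
k=\sum_l\bigl(\delta(\theta_l)-\delta(\theta_l+\pi)\bigr)=\sum_l\bigl(2\delta(\theta_l)-k\bigr).
\end{equation}
For $k>0$, put $\epsilon_l=-1$ if $\delta(\theta_l)=k$ and $\epsilon_l=1$ if $\delta(\theta_l)=0$.
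Then $\sum_l\epsilon_l=-1$ by \eqref{eq:count}.
For $k=0$, choose any signs with this sum.
The function
\begin{equation*}
g(\theta)=\pm\prod_l\bigl(\sin(\theta-\theta_l)\bigr)^{\epsilon_l}
\end{equation*}
changes sign exactly at the $2s$ chosen points.
Fix its sign so that $g>0$ at upward points and $g<0$ at downward points.

For $X\in\Gq(P,Q)$, put $G(\theta)=H_Q(\theta)^{-1}-XH_P(\theta)^{-1}X^\top$.
The function $gG$ is meromorphic and $2\pi$-periodic, has only real poles, and tends to zero as $|\mathrm{Im}\,\theta|\to\infty$.
Its residues over a period therefore sum to zero.

We have $H_Q^{-1}=\sum_\alpha\Pi_\alpha/\cos(\theta+\alpha)$, where the $\Pi_\alpha$ are the spectral projectors of $Q$.
The residue of $g/\cos(\theta+\alpha)$ at a zero of the cosine equals $|g|>0$.
The cut points thus contribute $M_Q-XM_PX^\top$, where $M_P$ and $M_Q$ are Hermitian positive definite and independent of $X$.

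At any other real $\theta$, let $Y$ be a basis of the $H_Q(\theta)$-orthogonal complement of $\mathrm{range}(X)$ in $\C^n$.
Then $G=Y(Y^*H_QY)^{-1}Y^*$ has $\delta$ positive and $k-\delta$ negative eigenvalues.
At a pole $\theta_l$ of $g$, we have $G\succeq0$, and $g$ passes from positive to negative values, so its residue is negative.
At $\theta_l+\pi$ both signs are reversed.
The poles of $g$ therefore contribute a negative semidefinite matrix, and
\begin{equation*}
XM_PX^\top\preceq M_Q\quad\text{for all } X\in\Gq(P,Q).
\end{equation*}
This bounds $\Gq(P,Q)$.

\textit{Step 2: Find an intermediate function of small variation.}
Let $\Gq(P,Q)$ be compact.
By Lemma~\ref{lem:groups}, we may assume that each of $P$ and $Q$ is orthogonal without antipodal eigenvalues, so that $V(\nu_P)=2p$ and $V(\nu_Q)=2n$.
If the pair is not elliptic, $\nu_P$ and $\nu_Q$ jump in opposite directions at some point, and $\delta$ jumps there by at least $2$.
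Since $0\le\delta\le k$, both asserted conditions hold when $k\le1$.

Let $k\ge2$, suppose that one of them fails, and put $m=p+1$.
The $m$-symmetric function $\psi=((k-1)\nu_P+\nu_Q)/k$ satisfies
\begin{equation}\label{eq:tube}
0\le\psi-\nu_P\le1,\qquad 0\le\nu_Q-\psi\le k-1,
\end{equation}
and $V(\psi)\le(2(k-1)p+2n)/k=2m$.
The last inequality is strict if the pair is not elliptic.
Otherwise $0<\delta<k$ on some peak $I$, and \eqref{eq:tube} is strict on $\pm I$ and on $\pi\pm I$.
Lower $\psi$ slightly on the peaks $\pm I$ and raise it equally on the valleys $\pi\pm I$.
This keeps $m$-symmetry and \eqref{eq:tube}, and it decreases the variation.
In both cases Lemma~\ref{lem:round} gives an integer-valued $m$-symmetric $\phi$ that satisfies \eqref{eq:tube} and has $V(\phi)=2r<2m$.

\textit{Step 3: Realize it by a matrix.}
Let $\tau_1,\dots,\tau_r$ be the upward jumps of $\phi$, with multiplicity.
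This multiset is invariant under $\tau\mapsto\pi-\tau$, so the numbers $e^{-i(\tau_l+\pi/2)}$ are the eigenvalues of a real orthogonal matrix $O$.
The functions $\nu_O$ and $\phi$ have the same jumps.
Their difference $\phi-\nu_O$ is an integer constant $c$, and the symmetries give $2c=m-r>0$.
For distinct $\mu_l>1$, put
\begin{equation*}
R=O\oplus\bigoplus_{l=1}^c\begin{bmatrix}0&1\\ \mu_l&0\end{bmatrix}\in\R^{m\times m}.
\end{equation*}
Each new block adds $1$ to the inertia function at every angle, and its pencil has the simple real eigenvalues $\pm(\mu_l+1)/(\mu_l-1)$.
Thus $\nu_R=\phi$.

We claim that $(P,R)$ and $(R,Q)$ are admissible.
Their size differences are $1$ and $k-1\ge1$, and the only eigenvalues off the extended imaginary axis are the simple ones just listed.
This gives \eqref{eq:W}.
For $A\in\{P,R,Q\}$, the branches of $H_A$ that vanish at a given angle have simple zeros and all cross in one direction.
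Hence $\nu_j(A;\theta)=\nu_A(\theta+)$ for $j\ge1$, and $\nu_0(A;\theta)=\min\{\nu_A(\theta-),\nu_A(\theta+)\}$.
The inequalities \eqref{eq:tube} pass to these quantities, which gives \eqref{eq:I}.

By Theorem~\ref{thm:existence}, $\Gq(P,R)$ is nonempty and there is $Y\in\Gq(R,Q)$.
The group $\Gq(R,R)$ is unbounded, because $\mathrm{diag}(\sigma,1/\sigma)$ preserves each new block.
By Lemma~\ref{lem:groups}, $\Gq(P,R)$ is unbounded.
So is $Y\,\Gq(P,R)\subseteq\Gq(P,Q)$, a contradiction.
\end{proof}

\section{Specialization and Examples}\label{sec:examples}

\textbf{Symmetric and skew-symmetric pairs}.
For symmetric pairs, $H_A=\cos\theta\,A$, and \eqref{eq:I} is the inertia condition of~\cite{PG}.
For nonsingular skew-symmetric pairs it always holds.
The orthogonal representatives have the eigenvalues $\pm1$ and $\pm i$, respectively.
Only definite pairs of the same sign are elliptic, and Theorem~\ref{thm:compact} returns the compactness criterion of~\cite{PG}.

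\textbf{Skew-symmetric $P$ over $\C$}.
Here $L_P=zP$ has $p$ Jordan blocks of size one at $0$.
For nonsingular $Q$, Theorem~\ref{thm:existence}(b) states that a solution exists exactly when
\begin{equation*}
p\le\min\Bigl\{\tfrac12\bigl(n+w_1(Q;0)\bigr),\ \ n-w_2(Q;0),\ \ n-\max_{a\in\Ch\setminus\{0\}}w_1(Q;a)\Bigr\}.
\end{equation*}
The first bound is that of~\cite{BCD3}, where it is proved sufficient unless the canonical form of $Q$ contains a block $\Gamma_1$ or $\Gamma_2$.
The other two bounds account for these exceptions.
Exchanging $0$ and $\infty$ gives the answer for symmetric $P$.

\textbf{A compact intersection of unbounded manifolds}.
For $c,\varepsilon>0$, let
\begin{equation*}
P=I_2+cJ_2,\qquad Q=(I_2+J_2)\oplus(-I_2+\varepsilon J_2).
\end{equation*}
Both manifolds in \eqref{eq:intersection} are unbounded.
On $(0,\pi/2)$, the functions $\nu_P$ and $\nu_Q$ start at $2$.
The first falls at $\tan\theta=1/c$, while the second falls at $\tan\theta=1$ and rises at $\tan\theta=1/\varepsilon$.
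By the three theorems, the intersection is nonempty exactly when $c\ge1$ or $\varepsilon>1$.
It is then transversal exactly when $c\ne1$, and compact exactly when $\varepsilon<1$.
For $c=\varepsilon>1$ the pencils share eigenvalues, but with opposite Krein types.

Existence and compactness can be checked by hand.
In $2\times2$ blocks $X_1,X_2$, the equations are $X_1^\top X_1=I_2+X_2^\top X_2$ and $\det X_1+\varepsilon\det X_2=c$.
If $s_1,s_2$ are the singular values of $X_2$, then $(\det X_1)^2=(1+s_1s_2)^2+(s_1-s_2)^2$.
For $\varepsilon\le1$ this forces $\det X_1\ge1$ and $c\ge\varepsilon+(1-\varepsilon)\det X_1$.
Hence $c\ge1$, and $X$ is bounded if $\varepsilon<1$.
Conversely, there is a solution with $\det X_2=-s_1s_2$ for every value of the product $s_1s_2$ such that $c+\varepsilon s_1s_2\ge1+s_1s_2$.

\textbf{A singular intersection}.
Let $P=I_2+J_2$ and $Q=P\oplus P\oplus(-P)$.
Then $S_Q$ and $K_Q$ are the real and imaginary parts of a Hermitian form $h$ of signature $(2,1)$ on $\C^3$.
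The columns of a solution are $x$ and $ix+y$, where $h(x,x)=1$ and $h(x,y)=h(y,y)=0$.
Thus $\Gq(P,Q)$ is a bundle of quadratic cones and is not a submanifold along $y=0$.

\section{Conclusions and Perspectives}\label{sec:conclusion}

We have determined when a symmetric and a skew-symmetric generalized quadratic matrix manifold meet, when they meet transversally, and when their intersection is compact.
The criteria for existence and compactness hold for all nonsingular real pairs, and the one for existence has a complex counterpart.
Each is read off from the congruence invariants of $P$ and $Q$.

Three questions are left open.
First, Theorem~\ref{thm:transversal} does not cover pairs that violate \eqref{eq:assume}, and it does not decide when a set with critical points is nevertheless a manifold.
Second, our method does not apply to singular pencils, whose minimal indices are not local invariants.
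Finally, optimization on the new manifolds calls for retractions that preserve both constraints at once.

\begin{thebibliography}{99}\small
\bibitem{PG} Z. Peng and B. Gao. Generalized quadratic matrix manifolds: Riemannian geometry and computations. arXiv:2610.28159, 2026.
\bibitem{Riehm} C. Riehm. The equivalence of bilinear forms. \emph{J. Algebra}, 31:45--66, 1974.
\bibitem{EJ} A. Edelman and S. Jeong. On the structure of the solutions to the matrix equation $G^*JG=J$. arXiv:2112.07152, 2021.
\bibitem{BCD1} A. Borobia, R. Canogar, and F. De Ter\'an. On the consistency of the matrix equation $X^\top AX=B$ when $B$ is symmetric. \emph{Mediterr. J. Math.}, 18, 2021.
\bibitem{BCD2} A. Borobia, R. Canogar, and F. De Ter\'an. On the consistency of the matrix equation $X^\top AX=B$ when $B$ is symmetric: the case where CFC($A$) includes skew-symmetric blocks. \emph{RACSAM}, 117, 2023.
\bibitem{BCD3} A. Borobia, R. Canogar, and F. De Ter\'an. The equation $X^\top AX=B$ with $B$ skew-symmetric: How much of a bilinear form is skew-symmetric? arXiv:2203.07100, 2022.
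\bibitem{FP} K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. \emph{Canad. J. Math.}, 9:298--304, 1957.
\bibitem{BJ} R. Bhatia and T. Jain. On symplectic eigenvalues of positive definite matrices. \emph{J. Math. Phys.}, 56:112201, 2015.
\bibitem{WCKQ} D. Wang, W. Chen, S. Z. Khong, and L. Qiu. On the phases of a complex matrix. \emph{Linear Algebra Appl.}, 593:152--179, 2020.
\bibitem{Sa} E. Marques de S\'a. Imbedding conditions for $\lambda$-matrices. \emph{Linear Algebra Appl.}, 24:33--50, 1979.
\bibitem{Thompson} R. C. Thompson. Interlacing inequalities for invariant factors. \emph{Linear Algebra Appl.}, 24:1--31, 1979.
\bibitem{GLR} I. Gohberg, P. Lancaster, and L. Rodman. \emph{Indefinite Linear Algebra and Applications}. Birkh\"auser, 2005.
\bibitem{HM} M. Hazewinkel and C. F. Martin. A short elementary proof of Grothendieck's theorem on algebraic vectorbundles over the projective line. \emph{J. Pure Appl. Algebra}, 25:207--211, 1982.
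\bibitem{HJ} R. A. Horn and C. R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, 2nd edition, 2013.
\bibitem{OMeara} O. T. O'Meara. The integral representations of quadratic forms over local fields. \emph{Amer. J. Math.}, 80:843--878, 1958.
\bibitem{Trotter} H. F. Trotter. On $S$-equivalence of Seifert matrices. \emph{Invent. Math.}, 20:173--207, 1973.
\end{thebibliography}

\end{document}
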